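\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eop}{\hfill$\Box$\medskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\begin{document}

\title{The Shape of the Free Boundary in Optimal Investment\\
with Stopping under Power Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A manager trades in a complete Black--Scholes market, keeps his wealth
nonnegative, and chooses when to stop before a deadline $T$. His utility is
$(x+K)^\gamma/\gamma$, with $K>0$ and $0<\gamma<1$, discounted at the interest
rate. Jian, Li and Yi studied the monotonicity and smoothness of his stopping
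boundary $g(t)$. We prove that $g$ is \textit{convex} for all parameters for which
the boundary is nontrivial, although $\log(g+K)$ need not be convex. There is a
finite critical horizon $T^*$. For $T-t\le T^*$ the boundary is strictly convex and
is a \textit{real analytic} function of $\sqrt{T-t}$, maturity included. For
$T-t\ge T^*$ it vanishes, and the two pieces meet at a corner. The proof of convexity
compares a dual Stefan problem with explicit solutions whose fronts are logarithmic
curves. Convexity and analyticity also hold for every discount rate
$\beta\ge r-a^2/2$ that gives a nontrivial boundary, where $r$ is the interest rate
and $a$ is the market price of risk.

\vspace{0.2cm}
\noindent{\bf MSC Classification (2020):} 35R35; 60G40; 91G10; 93E20.
\end{abstract}

\section{Introduction}

An investor who may leave the market before a deadline has to choose both a
portfolio and an exit time. His value function solves a variational inequality for
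a fully nonlinear equation, and the free boundary of this inequality is the wealth
level at which he leaves. In a complete market, the duality of Karatzas-Wang (2000)
removes the portfolio and leaves a pure stopping problem. No formula is known for
the boundary over a finite horizon, so one looks for its qualitative properties.

Jian-Li-Yi (2014) considered the utility $(x+K)^\gamma/\gamma$ with nonnegative
wealth. Their main result (Theorem 6.1 of the arXiv version) states that the
boundary $x=g(t)$ is increasing, has an explicit value at $T$, and belongs to
$C[0,T]\cap C^\infty[0,T)$. Guan-Li-Xu-Yi (2017) obtained monotonicity and
smoothness of the dual boundaries for a payoff of call type. Ma-Xing-Zheng (2019)
treated a class of utilities under portfolio insurance. They derived an integral
equation, the leading behaviour for short and long horizons, and an approximate
formula. For general one-dimensional stopping problems, continuity, strict
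monotonicity and differentiability of the boundary are studied in De Angelis (2020)
and De Angelis-Lamberton (2024). As far as we know, neither convexity nor
analyticity has been established for the boundary of the investment problem.

Convexity has been studied for other free boundaries. Friedman-Jensen (1977)
treated the Stefan problem. Ekstr\"om (2004) and Chen-Chadam-Jiang-Zheng (2008)
proved that the boundary of the American put without dividends is convex, by
showing that its logarithm is convex; Liu (2017) considers small dividend rates.
Convexity can fail when the dividend rate is slightly above the interest rate (see
Chen-Cheng-Chadam (2013)). For analyticity in the classical Stefan problem, see
Friedman (1976), Tao (1980) and Pr\"uss-Saal-Simonett (2007).

We work in the model of Jian-Li-Yi (2014), with a discount rate $\beta$ that may
differ from the interest rate $r$. We assume condition \eqref{ass}, which is their
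standing assumption when $\beta=r$. Our main result, Theorem \ref{main}, improves
their theorem in three ways. First, $g$ is convex on $[0,T]$, and $g''(t)>0$
whenever $g(t)>0$ and $t<T$. This part requires $\beta\ge r-a^2/2$, where $a$ is the
market price of risk, so it covers their whole parameter range. Second, $g$ is the
positive part of a real analytic function of $\sqrt{T-t}$. In particular, it has a
convergent expansion at maturity. Third, $g(t)>0$ exactly when $T-t$ is less than a
finite critical horizon $T^*$, and $g$ has a corner at $T-T^*$. This corrects the
earlier statement: $g\in C^\infty[0,T)$ holds if and only if $T\le T^*$.

There are two difficulties. The dual problem is a Stefan problem whose latent heat
varies in space and vanishes at the point where the front starts. Moreover, the
route taken for the put is closed, because we show that $\log(g+K)$ is \textit{not}
convex for some parameters. We use intersection comparison, which goes back to Sturm
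(see Angenent (1988) and Galaktionov (2004)). The new ingredients are a family of
exact solutions whose boundaries are straight lines in the \textit{wealth} variable,
and a count of the sign changes of their initial values.

Section 2 describes the model, and Section 3 passes to the dual Stefan problem.
Section 4 constructs its solution and proves analyticity. Section 5 studies the
comparison solutions, and Section 6 uses them to prove convexity. Section 7 returns
to the manager's problem and contains the main theorem. Section 8 lists what remains
open.

\section{Model Formulation}

\subsection{The manager's problem}

The market has a bond with interest rate $r>0$ and finitely many stocks. Their
vector $\mu\ne0$ of excess returns and their invertible volatility matrix $\sigma$
are constant. The filtration is the augmented filtration of the driving Brownian
motion $W$. Put $a=|\sigma^{-1}\mu|$. If $\pi$ is the vector of amounts held in the
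stocks, wealth satisfies
\[
dX_t=(rX_t+\mu'\pi_t)\,dt+\pi_t'\sigma\,dW_t .
\]
We call $\pi$ admissible if it is progressively measurable, almost surely square
integrable in time, and keeps $X\ge0$. For $x\ge0$ and $t\le T$ let
\begin{equation}\label{value}
V(x,t)=\sup_{\pi,\nu}\E\big[e^{-\beta(\nu-t)}U(X_\nu+K)\,\big|\,X_t=x\big],
\qquad U(x)=\frac{x^\gamma}{\gamma},
\end{equation}
where $K>0$, $0<\gamma<1$, and $\nu$ ranges over stopping times with values in
$[t,T]$. The exercise region is the set where $V(x,t)=U(x+K)$.

\subsection{HJB equation}

The variational inequality formally associated with \eqref{value} is
\[
\min\Big\{-V_t+\frac{a^2}{2}\frac{V_x^2}{V_{xx}}-rxV_x+\beta V,\;V-U(x+K)\Big\}=0 .
\]
For $V=U(x+K)$ the first entry equals $(x+K)^{\gamma-1}[rK-\Lambda(x+K)]$, where
\[
\Lambda=\frac{a^2}{2(1-\gamma)}+r-\frac{\beta}{\gamma}.
\]
This expression changes sign on $x>0$ exactly when
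\begin{equation}\label{ass}
0<\Lambda<r .
\end{equation}
We call this the nontrivial case and assume it throughout. It implies $\beta>0$.
For $\beta=r$ it reads $-r\gamma<\frac{a^2\gamma}{2(1-\gamma)}-r<0$, which is the
assumption of Jian-Li-Yi (2014). The HJB equation serves only as motivation: the
exercise region will be identified directly from \eqref{value}.

\section{Dual transformation}

Let $q=\gamma/(1-\gamma)$. The dual utility is the $C^1$ convex function
\[
\widetilde U(y)=\max_{x\ge0}\,[U(x+K)-xy]=
\begin{cases} y^{-q}/q+Ky,&0<y\le K^{\gamma-1},\\ K^\gamma/\gamma,&y\ge K^{\gamma-1},\end{cases}
\]
and the dual generator is
$\mathcal A=\frac{a^2}{2}y^2\p_{yy}+(\beta-r)y\p_y-\beta$. We introduce
\begin{equation}\label{var}
z=\frac{\log y}{1-\gamma}+\log\frac{rK}{\Lambda},\qquad \tau=\omega(T-t),\qquad
\omega=\frac{a^2}{2(1-\gamma)^2}.
\end{equation}
The point $y=K^{\gamma-1}$ becomes $z_*=\log(r/\Lambda)>0$. Set
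\begin{equation}\label{par}
b=(1-\gamma)\Big(1+\frac{2(\beta-r)}{a^2}\Big),\qquad n=\frac r\omega>0,\qquad
\ep=1-b-n=\frac{q\Lambda}{\omega}>0,
\end{equation}
and
\[
L=\p_{zz}+b\p_z-n,\qquad M(p)=p^2-bp-n,\qquad f(z)=e^{-z}-1 .
\]
Thus $Le^{-pz}=M(p)e^{-pz}$ and $M(1)=\ep$. The condition $\beta\ge r-a^2/2$ means
$b\ge0$. Direct differentiation gives
\begin{equation}\label{gen}
\mathcal A\widetilde U=
\begin{cases} rKy\,f(z),&z<z_*,\\ -\beta K^\gamma/\gamma,&z>z_*,\end{cases}
\qquad
(\p_t+\mathcal A)\big(y\,w(z,\tau)\big)=-\omega y\,(w_\tau-Lw).
\end{equation}
We therefore look for the dual value in the form
$\widetilde U+\frac{rK}{\omega}yw$, where
\begin{equation}\label{obs}
\min\{w_\tau-Lw-f,\;w\}=0\quad\mbox{in }\R\times(0,\infty),\qquad w(\cdot,0)=0 .
\end{equation}
Section 7 justifies this for as long as the free boundary $z=s(\tau)$ of \eqref{obs}
has not passed $z_*$. The derivative $u=w_\tau$ should solve the Stefan problem
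\begin{gather}
u_\tau=Lu\quad(z<s(\tau)),\qquad u(s(\tau),\tau)=0,\qquad
u_z(s(\tau),\tau)=f(s(\tau))s'(\tau),\label{st}\\
s(0)=0,\qquad u(z,0)=f(z)\quad(z\le0).\label{st0}
\end{gather}
The following standard observation recovers $w$ from $u$. It holds for any smooth $f$.

\begin{lem}\label{rec}\sl
Let $(u,s)$ be a smooth solution of \eqref{st} on a time interval. For each $\tau$
define $w(\cdot,\tau)$ on $z\le s(\tau)$ by the ordinary differential equation
\begin{equation}\label{ode}
Lw=u-f,\qquad w=w_z=0\quad\mbox{at }z=s(\tau).
\end{equation}
Then $w_\tau=u$, and hence $w_\tau-Lw=f$.
\end{lem}

\pf We have $Lw_\tau=u_\tau=Lu$. Differentiating the boundary conditions along the
curve gives $w_\tau=0=u$ and $w_{z\tau}=-s'w_{zz}=s'f(s)=u_z$ there. So $w_\tau-u$
solves a homogeneous linear ordinary differential equation with zero Cauchy data.
\eop

\section{Analyticity of the free boundary of Problem \eqref{obs}}

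Let $\alpha=0.9034\ldots$ be the unique positive root of
\begin{equation}\label{alpha}
\alpha^3e^{\alpha^2/4}\int_{-\infty}^{\alpha}e^{-y^2/4}\,dy=4-2\alpha^2 .
\end{equation}
Clearly $\alpha^2<2$. This constant is familiar from American options with dividends
(see Wilmott-Howison-Dewynne (1995) and Lamberton-Villeneuve (2003)). The next
theorem allows a more general source $f$, since the proof is the same.

\begin{thm}\label{an}\sl
Let $b,n\in\R$. Let $f$ be a finite linear combination of real exponentials with
$f(0)=0$, $f'(0)=-1$, $zf(z)<0$ for $z\neq0$, and $\sup_{z\ge1}f<0$. Then
\eqref{st}--\eqref{st0} has a solution for all $\tau\ge0$ with these properties.
\begin{itemize}
\item[(1)] The function $\rho\mapsto s(\rho^2)$ is real analytic on $[0,\infty)$,
including at $0$. Moreover $s(\tau)=\alpha\sqrt\tau+O(\tau)$ as $\tau\to0$, and
$s'(\tau)>0$ for $\tau>0$.
\item[(2)] The function $u$ is positive for $z<s(\tau)$, continuous up to $\tau=0$,
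and smooth up to the boundary for $\tau>0$. It grows at most exponentially in $z$,
locally uniformly in $\tau$.
\item[(3)] The function $w$ of \eqref{ode}, extended by zero, is $C^1$, has locally
bounded $w_{zz}$, and solves \eqref{obs}. For $\tau>0$ it is positive exactly when
$z<s(\tau)$.
\end{itemize}
\end{thm}

\pf {\it Step 1. An integral equation.} We use heat potentials as in Friedman (1964,
Chapter 8). Let $\chi$ be continuous and define $s$ by $s(\rho^2)=\int_0^\rho\chi$.
With $\Gamma(z,\tau)=(4\pi\tau)^{-1/2}\exp(-\frac{(z+b\tau)^2}{4\tau}-n\tau)$, put
\begin{equation}\label{pot}
u(z,\tau)=\int_{-\infty}^0\Gamma(z-y,\tau)f(y)\,dy
+\int_0^\tau\Gamma(z-s(t),\tau-t)f(s(t))s'(t)\,dt .
\end{equation}
The density $f(s)s'$ is bounded near $t=0$. So $u$ is continuous, has initial value
$f^+$, and solves $u_\tau=Lu$ off the curve. By the jump relation, the limits
$u_z(s(\tau)\pm,\tau)$ are obtained by differentiating under the integrals and adding
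$\mp\frac12f(s)s'$.

Let $\ell(z)=-f(z)/z$, an entire function with $\ell(0)=1$. For $0\le\theta<1$ and a
parameter $\lambda$, define the following functions of $\rho$:
\[
A_\theta=\frac1{1-\theta}\int_\theta^1\chi(\rho\theta')\,d\theta',\qquad
B_\theta=A_\theta+b\lambda\rho(1+\theta),\qquad
\phi=\tfrac12\,\chi\,A_0\,\ell(\lambda\rho A_0),
\]
\begin{align*}
\F(\chi,\lambda)=\phi
&+\frac1{\sqrt\pi}\int_0^1
\frac{\theta\,\phi(\theta\rho)\,B_\theta}{(1+\theta)\sqrt{1-\theta^2}}
\exp\Big(-\frac{1-\theta}{4(1+\theta)}B_\theta^2-n\lambda^2\rho^2(1-\theta^2)\Big)d\theta\\
&+\frac1{\sqrt\pi}\int_0^\infty f'(-\lambda\rho y)
\exp\Big(-\frac{(B_0+y)^2}{4}-n\lambda^2\rho^2\Big)dy .
\end{align*}
For $\lambda=1$ we have $\phi=-f(s)s'$ at $\tau=\rho^2$. Differentiate \eqref{pot} in
$z$, integrate by parts in the first term, and put $t=\theta^2\rho^2$ in the second.
This gives the first of the identities
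\begin{equation}\label{scale}
\F(\chi,1)(\rho)=2u_z(s(\rho^2)+,\rho^2),\qquad
\F(\chi(\lambda\,\cdot),\lambda)(\rho)=\F(\chi,1)(\lambda\rho).
\end{equation}
The second is immediate from the definition. We shall solve $\F(\chi,1)=0$.

We use two complex Banach algebras: $C[0,R]$, and the algebra $\mathcal W$ of power
series $\sum c_j\rho^j$ with norm $\sum|c_j|$. In both, $\chi\mapsto A_\theta$ and
$\chi\mapsto\chi(\theta\,\cdot)$ have norm at most one, and entire functions act
holomorphically. The two integrals converge in norm, uniformly for bounded
$(\chi,\lambda)$. Hence $\F$ is holomorphic in $(\chi,\lambda)$ on either algebra.

\smallskip
{\it Step 2. A solution near $\rho=0$.} The case $\lambda=0$ corresponds to $b=n=0$ and
$f(z)=-z$. Let $J(x)=x\int_{-\infty}^xe^{-y^2/4}dy+2e^{-x^2/4}$. By \eqref{alpha},
\[
s=\alpha\sqrt\tau,\qquad u=-z+\alpha\sqrt\tau\,J(z/\sqrt\tau)/J(\alpha)
\]
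solves \eqref{st}--\eqref{st0} in that case. By Duhamel's formula its extension by
zero is the potential \eqref{pot}. Therefore $\F(\alpha,0)=0$.

The derivative $D_\chi\F(\alpha,0)$ maps $\rho^j$ to a multiple $m_j\rho^j$. The term
$\phi$ contributes $\frac\alpha2(1+\frac1{j+1})$ to $m_j$. All other contributions are
positive. Indeed, averaging and dilation multiply $\rho^j$ by positive numbers. The
function $Be^{-cB^2}$ has positive derivative at $B=\alpha$ for $0\le c\le\frac14$,
because $\alpha^2<2$. Finally $-\int_0^\infty e^{-(B+y)^2/4}dy$ increases with $B$. So
$m_j\ge\alpha/2$ for all $j$, and the derivative is invertible on $\mathcal W$.

For small $\lambda>0$, the implicit function theorem gives a solution
$\chi_\lambda\in\mathcal W$ of $\F(\chi_\lambda,\lambda)=0$ with real coefficients.
Evaluation at $\rho=0$ gives $\F(\chi_\lambda(0),0)=0$, so $\chi_\lambda(0)=\alpha$ by
local uniqueness. Then $\chi(\rho)=\chi_\lambda(\rho/\lambda)$ is holomorphic and solves
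$\F(\chi,1)=0$ in a disc $|\rho|<2\rho_0$.

\smallskip
{\it Step 3. Positivity and an upper bound.} Let $\chi$ be a real continuous solution
on $[0,R)$ with $\chi(0)=\alpha$. In the region $z>s(\tau)$, the potential $u$ vanishes
initially and at $+\infty$, and $u_z=0$ on the curve. The maximum principle and Hopf's
lemma, applied in the coordinate $z-s(\tau)$, show that $u=0$ in this region. By the
jump relation, $(u,s)$ solves \eqref{st}--\eqref{st0}. The same two principles give
$u>0$ for $z<s(\tau)$ and $f(s)s'<0$ for $\tau>0$. Since $s>0$ for small $\tau$, it
follows that $s>0$ and $s'>0$ throughout.

Choose $p>\max(0,b)$ and $C$ with $f(z)\le C(e^{-pz}-1)$ for $z\le0$. Fix
$\tau_0<R^2$ and put $\eta=s(\tau_0)-z$. For $\tau\le\tau_0$, comparison gives
\[
u\le Ce^{M(p)\tau}\big(e^{p\eta}-e^{(b-p)\eta}\big),
\]
since $M(b-p)=M(p)$. Both sides vanish at $(s(\tau_0),\tau_0)$, so
$|f(s)|s'\le C(2p-b)e^{M(p)\tau_0}$ at $\tau_0$. Hence $\chi$ is bounded if
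$R<\infty$.

\smallskip
{\it Step 4. Continuation.} In $\F(\chi,1)$ the value $\chi(\rho)$ has the positive
coefficient $|f(s(\rho^2))|/(2\rho)$. Suppose that $\chi_1,\chi_2$ lie in a bounded set
of $C[0,R]$ and agree on $[0,\rho_1]$, where $\rho_1\ge\rho_0$. Then this coefficient and
the two integrals in $\F$ differ at $\rho\ge\rho_1$ by at most
\begin{equation}\label{volt}
C\int_{\rho_1}^\rho(\rho-\rho')^{-1/2}\,|\chi_1-\chi_2|(\rho')\,d\rho' .
\end{equation}
For the dependence through $A_\theta$, use Fubini's theorem and
$\int_0^{\theta'}(1-\theta)^{-3/2}d\theta\le2(1-\theta')^{-1/2}$. By the contraction
principle, a solution on $[0,\rho_1]$ extends uniquely to a longer interval. A solution
on a bounded interval $[0,R)$ is bounded by Step 3. The weakly singular integrals in
$\F$ then have limits as $\rho\uparrow R$, and the coefficient has a positive limit. So
$\chi$ extends continuously to $R$. Thus $\chi$ exists on $[0,\infty)$.

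\smallskip
{\it Step 5. Analyticity for $\rho>0$.} We use the parameter trick of Angenent (1990).
Fix $R>\rho_0$, and let $\mathcal E$ be the subspace of $C[0,R]$ of functions vanishing
on $[0,\rho_0]$. For complex $\lambda$ near $1$ put
$\chi^\lambda(\rho)=\chi(\lambda\min(\rho,\rho_0))$. By \eqref{scale}, the map
\[
(\zeta,\lambda)\mapsto\F(\chi^\lambda+\zeta,\lambda),\qquad\zeta\in\mathcal E,
\]
is holomorphic with values in $\mathcal E$. For real $\lambda$ it vanishes at
$\zeta_\lambda=\chi(\lambda\,\cdot)-\chi^\lambda$, which depends continuously on
$\lambda$. Its $\zeta$-derivative at $(\zeta_1,1)$ is multiplication by a positive
function plus a Volterra operator bounded as in \eqref{volt}. This is invertible by
the Neumann series. So $\zeta_\lambda$ is analytic in $\lambda$ near $1$. Evaluation at
$\rho=R$ shows that $\chi$ is analytic at $R$.

This proves (1). Part (2) follows from Step 3 and the boundary Schauder estimates.
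By \eqref{st0} and \eqref{ode}, $w$ and $w_z$ tend to zero locally uniformly as
$\tau\to0$. Lemma \ref{rec} now gives
\begin{equation}\label{w}
w(z,\tau)=\int_0^\tau u(z,t)\,dt,\qquad w_\tau-Lw=f\,{\bf 1}_{\{z<s(\tau)\}}\ge f,
\end{equation}
with $u$ extended by zero. Part (3) follows. \eop

\noindent{\bf Remark:} After a reflection, a translation and a normalization of $f$,
Theorem \ref{an} applies to the dual problem of Ma-Xing-Zheng (2019) under their
Assumption 3.2. Their boundary is therefore also analytic in $\sqrt\tau$. The leading
coefficient that we obtain is $\alpha$, which differs from the value $2A\approx1.126$
in Theorem 3.8 of the arXiv version of that paper.

\medskip
From now on $f(z)=e^{-z}-1$, $n>0$ and $\ep=1-b-n>0$. The roots of $M$ then satisfy
$p_-<0<p_+<1$.

\begin{lem}\label{bounds}\sl
For $\tau>0$ we have
\begin{equation}\label{low}
0\le w\le\frac{e^{\ep\tau-z}}{\ep},\qquad
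e^{-s(\tau)}\le\frac{\ep\,(1-e^{-n\tau})}{n\,(e^{\ep\tau}-1)} .
\end{equation}
For $p>1$ let $\Psi_p(x)=\int_0^xe^{pz}(1-e^{-z})\,dz$. Then
\begin{equation}\label{lap}
\Psi_p(s(\tau))\le\frac{e^{M(p)\tau}}{p(p-1)},\qquad
\int_0^\infty e^{-M(p)\tau}\,\Psi_p(s(\tau))\,d\tau=\frac1{p(p-1)M(p)} .
\end{equation}
\end{lem}

\pf The maximum principle gives $u\le e^{\ep\tau-z}$, and hence the bound on $w$. By
\eqref{w}, $w\ge\int_0^\tau(e^{\ep t-z}-e^{-nt})\,dt$. Taking $z=s(\tau)$ completes the
proof of \eqref{low}.

Let $\mathcal I(\tau)=\int_\R e^{pz}w\,dz\ge0$. By \eqref{ode}, $w_z=O(e^{-z})$ as
$z\to-\infty$. So we may integrate \eqref{w} by parts against $e^{pz}$ to get
\[
\big(e^{-M(p)\tau}\mathcal I\big)'=e^{-M(p)\tau}\Big(\frac1{p(p-1)}-\Psi_p(s(\tau))\Big).
\]
This gives the second relation in \eqref{lap} with ``$\le$''. The first follows, since
$\Psi_p(s(\tau))$ is nonnegative and increasing. Consequently
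$s(\tau)\le M(p)\tau/p+C$. As $\mathcal I\le Ce^{\ep\tau+(p-1)s(\tau)}$ and
$M(p)/p>\ep$, we obtain $e^{-M(p)\tau}\mathcal I\to0$ as $\tau\to\infty$. This gives
equality. \eop

\section{Solutions with a logarithmic front}

In this section we also assume $b\ge0$. Then $\ep<1$, and $p_->-1$ because
$M(-1)=\ep+2b>0$. We write $*$ for convolution on $[0,\infty)$ and define, for
$\eta\ge0$,
\[
k(\eta)=\frac{e^{p_+\eta}-e^{p_-\eta}}{p_+-p_-},\qquad S_1=k*1,\qquad
S_{i+1}=k*\big(S_i'+(i-1)S_i\big)\quad(i\ge1).
\]
Equivalently, $S_i(0)=S_i'(0)=0$ and
\begin{equation}\label{S}
M(\p_\eta)S_1=1,\qquad M(\p_\eta)S_{i+1}=S_i'+(i-1)S_i .
\end{equation}

Fix $c>0$ and $\tau_1>0$ with $c\tau_1<1$. For $0\le\tau<\tau_1$ put
\begin{equation}\label{front}
\xi=c(\tau_1-\tau),\qquad \hat s=-\log\xi,\qquad
\kappa=\hat s'=\frac1{\tau_1-\tau},\qquad \eta=\hat s(\tau)-z .
\end{equation}
Thus $e^{-\hat s}$ is linear in $\tau$, and $0<\xi<1$. For $z\le\hat s(\tau)$ define
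\begin{equation}\label{hat}
\hat u=\sum_{i\ge1}\kappa^i\big[(1-\xi)S_i'(\eta)+(i-1)S_i(\eta)\big],\qquad
\Theta=\hat u-f=\hat u+1-\xi e^\eta,\qquad \hat w=k*\Theta,
\end{equation}
where the convolution is taken in $\eta$.

\begin{thm}\label{cmp}\sl
Let $b\ge0$, $n>0$ and $b+n<1$. Then $\hat w$ is smooth on
$\{z\le\hat s(\tau),\ 0\le\tau<\tau_1\}$ and has the following properties.
\begin{itemize}
\item[(1)] $\hat w_\tau-L\hat w=f$ and $\hat w_\tau\ge0$. At $z=\hat s(\tau)$ we have
$\hat w=\hat w_z=0$ and $\hat w_{zz}=1-\xi$.
\item[(2)] $\hat w>0$ for $0\le z<\hat s(\tau)$, and $e^z\hat w(z,0)\to+\infty$ as
$z\to-\infty$.
\item[(3)] The set $\{z:\hat w(z,0)<0\}$ is an interval, possibly empty.
\end{itemize}
\end{thm}

The main point is (3). We prove it by a rule of signs, in the spirit of Karlin (1968),
for the ordered system
\begin{equation}\label{chain}
1,\;S_1',\;S_1,\;S_2',\;S_2,\;S_3',\;S_3,\;\dots
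\end{equation}
Two lemmas are needed.

\begin{lem}\label{sys}\sl
\begin{itemize}
\item[(a)] The functions in \eqref{chain} are positive on $(0,\infty)$. The quotient of
any one of them by an earlier one is nondecreasing. Each is $o(e^\eta)$ as
$\eta\to\infty$.
\item[(b)] For all $R>0$ and $j\ge0$, the series $\sum_iR^i|S_i^{(j)}|$ converges
locally uniformly on $[0,\infty)$.
\item[(c)] With $d_i=1-b-\ep/i=n+\ep(i-1)/i$,
\begin{equation}\label{exp}
e^\eta=1+\sum_{i\ge1}\frac{\ep^{i-1}}{(i-1)!}\,\big(S_i'+d_iS_i\big).
\end{equation}
\end{itemize}
\end{lem}

\pf (a) Put $k_j=k'+jk$, so that $S_{i+1}=k_{i-1}*S_i$. We have $k'>0$, $k_j(0)=1$ and
$k_j'=(b+j)k'+nk\ge0$. A function $Ae^{p_+\eta}-Be^{p_-\eta}$ with $A>0$ and
$A\ge B\ge0$ is log-concave on $(0,\infty)$. This applies to $k$, and also to $k_j$ for
$j\ge1$, since $p_-+j>0$. Convolution preserves log-concavity (Pr\'ekopa (1973)). Hence
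$S_1=k*1$, $S_2=k*k$ and all later $S_i$ are positive and log-concave. Next,
\[
\frac{S_{i+1}'(\eta)}{S_i(\eta)}
=1+\int_0^\eta k_{i-1}'(y)\,\frac{S_i(\eta-y)}{S_i(\eta)}\,dy
\]
is positive, and it is nondecreasing by log-concavity of $S_i$. Also $S_1'=k$ is
positive and increasing, and $S_i/S_i'$ is nondecreasing, again by log-concavity.
Finally, each $S_i$ is a linear combination of $1$ and polynomial multiples of
$e^{p_\pm\eta}$.

(b) For $p>1$, the Laplace transform of $S_i'$ is
$M(p)^{-i}\prod_{l=0}^{i-2}(p+l)$, and that of $S_i$ is smaller. A nonnegative
nondecreasing function is at most $pe^{p\eta}$ times its Laplace transform. So
\[
S_i(\eta),\;S_i'(\eta)\le e^{p\eta}\Big(\frac{p+i}{M(p)}\Big)^i .
\]
Take $p=A\sqrt i$. The $i$-th root of the right side tends to $A^{-2}$, locally
uniformly in $\eta$, and $A>1$ is arbitrary. Higher derivatives are handled by \eqref{S}.

(c) Let $F$ be the right side of \eqref{exp}, and let $e_i=\ep^{i-1}/(i-1)!$. By
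\eqref{S} and $e_{i+1}=\ep e_i/i$,
\[
F'=1+\sum_{i\ge1}e_i\Big[\Big(b+d_i+\frac\ep i\Big)S_i'
+\Big(n+\frac{\ep(i-1)}{i}\Big)S_i\Big]=F .
\]
Since $F(0)=1$, we get $F=e^\eta$. \eop

Call a sequence \textit{sign-ordered} if no positive term comes before a negative
term. The next lemma concerns the coefficients that will appear when a second order
operator is applied to $\Theta$.

\begin{lem}\label{coef}\sl
Let $\kappa>0$ and $0<\xi<1$. Put $N=\ep/\kappa$, $\delta=\xi/(1-\xi)$ and
$E_i=N^i/(\ep\,(i-1)!)$. For $h\in\R$ let
\begin{align*}
D_h&=\p_\eta^2-(b+\kappa)\p_\eta-n-\kappa(N-1+h),\\
Q_0&=-n/\kappa-(N-1)-h(1-\xi),\\
P_i&=i+1-N-h+\delta(1+hE_i),\\
Q_i&=(i-1)(i+1-N-h)+h\xi d_iE_i\qquad(i\ge1).
\end{align*}
There is an $h$ for which $D_h$ has real characteristic roots and
$Q_0,P_1,Q_1,P_2,Q_2,\dots$ is sign-ordered.
\end{lem}

\pf If $N\le2$, take $h=0$. Then $1$ is a characteristic root, and $P_i,Q_i\ge0$ for all
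$i\ge1$.

Let $N>2$. We shall always choose $h\ge-2/9$. Then $Q_0<0$, and the roots are real
because the constant term of $D_h$ is negative.

\smallskip
{\it Case 1: $\xi\ge1/4$.} Take $h=1$. Then $Q_1>0$. For $i\ge2$, the inequalities
$\delta\ge\xi$, $\ep<1$ and $d_i\ge\ep(i-1)/i$ give
\[
\min\Big(P_i,\frac{Q_i}{i-1}\Big)\ge i-N+\frac{N^i}{4\,i!}.
\]
The right side is nonnegative if $i\ge N$. It is also nonnegative if $2\le i<N$,
because then $N^i/i!\ge N^2/2\ge4(N-2)$. So the sequence is sign-ordered, whatever the
sign of $P_1$.

\smallskip
{\it Case 2: $\xi<1/4$, so that $\delta<1/3$.} For $h=0$ we have $P_i=i+1-N+\delta$ and
$Q_i=(i-1)(i+1-N)$. This sequence is sign-ordered unless
\[
N=j+1+\vartheta\quad\mbox{with an integer }j\ge2\mbox{ and }0<\vartheta<\delta .
\]
In that event take $h=-\lambda$ with $\lambda\ge0$. Write $\Delta_i=\lambda\delta E_i$,
and $R_i=Q_i/(i-1)$ for $i\ge2$. Then
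\[
P_i=i-j-\vartheta+\lambda+\delta-\Delta_i,\qquad
R_i=i-j-\vartheta+\lambda-\frac{(1-\xi)d_i}{i-1}\,\Delta_i .
\]
At $\lambda=0$ we have $P_j>0>R_j$. Since $b\ge0$, we have $d_j/(j-1)\le1-\ep/2$.
Moreover $\ep E_j\ge N^2\ge9$. Therefore
\[
P_j-R_j\le\delta\Big(1-\frac{9\lambda}{2}\Big).
\]
So there is a first $\lambda\in(0,2/9]$ at which $P_jR_j=0$. We choose this $\lambda$.

For $i<j$ we have $P_i\le-1+\frac29+\frac13<0$. Likewise $R_i<0$ for $2\le i<j$, and
$Q_1=-\lambda\xi nE_1<0$.

Since $P_j\ge0$, we have $\Delta_j\le\lambda+\delta\le\frac59$. The ratio
$\Delta_{i+1}/\Delta_i=N/i$ is at most $\frac53$ for $i=j$, at most $\frac{10}9$ for
$i=j+1$, and less than $1$ for larger $i$. Hence $\Delta_i<i-j$ for every $i>j$. For
these $i$, using $0<d_i<1$ and $i\ge3$, we get
\[
P_i>i-j-\Delta_i>0,\qquad R_i>i-j-\frac13-\frac{\Delta_i}{2}>0 .
\]
Thus all terms before $P_j$ are negative and all terms after $Q_j$ are positive. One of
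$P_j,Q_j$ is zero, so the sequence is sign-ordered. \eop

\noindent{\bf Proof of Theorem \ref{cmp}:} By Lemma \ref{sys}(b), all series below are
smooth and may be differentiated term by term.

(1) Let $\Phi=\sum_{i\ge1}\kappa^{i-1}S_i(\eta)$, viewed as a function of $(z,\tau)$.
Since $\kappa_\tau=\kappa^2$ and $\eta_\tau=\kappa$, the relations \eqref{S} give
\[
\Phi_\tau=\sum_{i\ge1}\kappa^i\big[S_i'+(i-1)S_i\big]=L\Phi-1 .
\]
As $c=\kappa\xi$, we have $\hat u=\Phi_\tau+c\Phi_z$. Hence $\hat u_\tau=L\hat u$. Also
$S_1''(0)=1$ and $S_i''(0)=0$ for $i\ge2$. So at $\eta=0$ we have $\hat u=0$ and
$\hat u_z=-\kappa(1-\xi)=f(\hat s)\hat s'$. Thus $(\hat u,\hat s)$ solves \eqref{st}, and
$\hat w$ is the corresponding solution of \eqref{ode}. Lemma \ref{rec} and $\hat u\ge0$
give (1).

(2) For $0\le z<\hat s$ we have $\Theta>0$, and hence $\hat w>0$. For any $C$, by
\eqref{exp}, only finitely many coefficients of $\Theta-Ce^\eta$ in the system
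\eqref{chain} are negative. Each member of the system is $o(e^\eta)$, so
$e^{-\eta}\Theta\to+\infty$. The same then holds for $k*\Theta$.

(3) Fix $\tau=0$, and let primes denote $\eta$-derivatives. The equation
$\hat u_\tau=L\hat u$ reads
\[
\hat u''-(b+\kappa)\hat u'-n\hat u
=\kappa\sum_{i\ge1}\kappa^i\big[(1-\xi)(i+\delta)S_i'+i(i-1)S_i\big].
\]
Also $D_he^\eta=-\kappa he^\eta$. Together with \eqref{exp}, this gives
\[
\frac1\kappa D_h\Theta=Q_0+\sum_{i\ge1}\kappa^i\big[(1-\xi)P_iS_i'+Q_iS_i\big].
\]
Choose $h$ as in Lemma \ref{coef}. Divide the right side by the first member of
\eqref{chain} whose coefficient is positive. By Lemma \ref{sys}(a), every term of the
quotient is nondecreasing. Consequently
\begin{equation}\label{one}
D_h\Theta\mbox{ cannot be positive at one point of $(0,\infty)$ and negative at a later point.}
\end{equation}

Say that $F$ has \textit{two dips} if $F(\eta_1)<0$, $F(\eta_2)\ge0$ and $F(\eta_3)<0$
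for some $0<\eta_1<\eta_2<\eta_3$. Suppose that $F$ has two dips and $F(0)\ge0$. For any
real $p$, the mean value theorem for $e^{-p\eta}F$ shows that $F'-pF$ has two dips.

Assume that $\hat w$ has two dips. Since $\hat w(0)=\hat w'(0)=0$, two applications of
this observation show that $\Theta=(\p_\eta-p_-)(\p_\eta-p_+)\hat w$ has two dips. Write
$D_h=(\p_\eta-p_2)(\p_\eta-p_1)$ with $p_1,p_2$ real. Since $\Theta(0)=1-\xi>0$, the
function $\Theta'-p_1\Theta$ has two dips as well. The mean value theorem, applied once
more, shows that $D_h\Theta$ is positive at some point and negative at a later point.
This contradicts \eqref{one}. \eop

\section{Convexity of the free boundary of Problem \eqref{obs}}

\begin{thm}\label{cvx}\sl
Let $f(z)=e^{-z}-1$, $b\ge0$, $n>0$ and $b+n<1$. Then
\[
\frac{d^2}{d\tau^2}\,e^{-s(\tau)}>0\qquad\mbox{for all }\tau>0 .
\]
\end{thm}

\pf By Theorem \ref{an}, $s''\sim-\frac\alpha4\tau^{-3/2}$ as $\tau\to0$. So the
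inequality holds for small $\tau$. Suppose that it first fails at $\tau_0>0$.

Write the tangent line to $e^{-s}$ at $\tau_0$ as $c(\tau_1-\tau)$. Then $c>0$ and
$\tau_1>\tau_0$. The line lies strictly below $e^{-s}$ on $[0,\tau_0)$, so $c\tau_1<1$.
Let $\hat s$ and $\hat w$ be given by \eqref{front}--\eqref{hat}. We have $\hat s>s$ on
$[0,\tau_0)$, and the two curves agree to second order at $\tau_0$. Both are analytic
there, so
\begin{equation}\label{contact}
\hat s(\tau_0-t)-s(\tau_0-t)=C_0t^m(1+o(1))\quad(t\downarrow0),\qquad C_0>0,
\end{equation}
for some integer $m\ge3$.

The difference $Z=w-\hat w$ solves $Z_\tau=LZ$ for $z<s(\tau)$, $0<\tau\le\tau_0$. By
Theorem \ref{cmp} and \eqref{low}, it has the following properties.
\begin{itemize}
\item[(i)] $Z=-\hat w<0$ on $z=s(\tau)$ for $0\le\tau<\tau_0$.
\item[(ii)] There is $R>0$ such that $Z<0$ for $z\le-R$, $0\le\tau\le\tau_0$.
\item[(iii)] The set where $Z(\cdot,0)>0$ is an interval, possibly empty.
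\end{itemize}

{\it Step 1. For $0<\tau_2<\tau_0$, the function $Z(\cdot,\tau_2)$ does not take the
signs $+,-,+$ at three successive points.} Suppose that it does. Consider the closed
topological disc $\Omega=\{-R\le z\le s(\tau),\ 0\le\tau\le\tau_2\}$. By the maximum
principle, each component of $\{Z>0\}$ or of $\{Z<0\}$ in $\Omega$ meets the parabolic
boundary. By (i) and (ii), a component of $\{Z>0\}$ can meet it only at $\tau=0$. By
(iii) there is therefore only one such component. So the two outer points are joined by
a path on which $Z>0$. The middle point is joined to the parabolic boundary by a path on
which $Z<0$. The endpoints of these two paths alternate on $\p\Omega$, so the paths
meet. This is impossible.

\smallskip
{\it Step 2. These signs do occur just before $\tau_0$.} For small $\eta,t\ge0$ put
\[
\widetilde Z(\eta,t)=Z\big(s(\tau_0-t)-\eta,\;\tau_0-t\big).
\]
This function is smooth up to $\eta=0$ and $t=0$, and it satisfies
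\[
\widetilde Z_{\eta\eta}+\widetilde Z_t=\big(b+s'(\tau_0-t)\big)\widetilde Z_\eta+n\widetilde Z .
\]
By \eqref{contact} and Theorem \ref{cmp}(1),
\[
\widetilde Z(0,t)=O(t^{2m}),\qquad \widetilde Z_\eta(0,t)=-C_1t^m(1+o(1)),\qquad
C_1=C_0\big(1-e^{-s(\tau_0)}\big)>0 .
\]
Give $\eta$ weight $1$ and $t$ weight $2$. Let $\Pi$ be the nonzero part of lowest
weight in the Taylor series of $\widetilde Z$ at the origin. The equation gives
$\Pi_{\eta\eta}+\Pi_t=0$. So $\Pi$ is determined by $\Pi(0,t)$ and $\Pi_\eta(0,t)$, and
these cannot both vanish identically. It follows that $\Pi$ has weight $2m+1$ and
\[
\Pi(\eta,t)=-C_1\sum_{j=0}^m(-1)^j\frac{m!}{(m-j)!\,(2j+1)!}\,t^{m-j}\eta^{2j+1}.
\]
Thus $\Pi(\eta,1)$ is a multiple of the Hermite polynomial $H_{2m+1}(\eta/2)$. It has
$m\ge3$ simple positive zeros and is negative for small $\eta>0$. So it takes the signs
$-,+,-,+$ in this order. By Taylor's formula,
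\[
t^{-m-1/2}\,\widetilde Z(\sqrt t\,\eta,t)\to\Pi(\eta,1)\qquad(t\downarrow0).
\]
Hence $Z(\cdot,\tau_0-t)$ takes the signs $+,-,+$ for small $t>0$. This contradicts
Step 1. \eop

Concavity of $s$ would imply Theorem \ref{cvx}, and it is the analogue of what holds for
the put without dividends. The next result shows that it is false in general.

\begin{thm}\label{not}\sl
Let $f(z)=e^{-z}-1$. There is $\delta_0\in(0,\frac12)$ such that, whenever
$0\le b\le\delta_0$ and $0<n\le\delta_0$, the function $s$ is not concave on the interval
$\{\tau:s(\tau)\le1/\delta_0\}$.
\end{thm}

\pf Otherwise there are $b_j\ge0$ and $n_j>0$, both tending to zero, such that $s_j$ is
concave on $\{s_j\le j\}$. Since $M_j(p)\le p^2$, the first bound in \eqref{lap} gives
\begin{equation}\label{unif}
s_j(\tau)\le p\tau+C_p\qquad\mbox{for every }p>1,
\end{equation}
uniformly in $j$. By Helly's theorem, a subsequence converges pointwise to a function
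$s_0$ with $s_0(0)=0$. By \eqref{unif}, $s_0$ is concave on all of $[0,\infty)$.

Put $\psi(\tau)=s_0(\tau)-\tau$. By \eqref{low},
$\psi(\tau)\ge\log\frac{1-e^{-\tau}}{\tau}$. A concave function that decreases somewhere
tends to $-\infty$ at least linearly. Hence $\psi$ is nondecreasing and nonnegative.

Fix $p>1$. We pass to the limit in the identity in \eqref{lap}, using \eqref{unif} with
an exponent in $(1,p)$ for domination. Since
$\Psi_p(x)=\frac{e^{px}}p-\frac{e^{(p-1)x}}{p-1}+\frac1{p(p-1)}$, the result is
\[
(p-1)\int_0^\infty e^{-p(p-1)\tau+p\psi(\tau)}\,d\tau
=p\int_0^\infty e^{-p^2\tau+(p-1)s_0(\tau)}\,d\tau .
\]
As $p\downarrow1$, the right side tends to $1$. The lower limit of the left side is at
least $e^{\psi(\tau)}$ for each fixed $\tau$. So $\psi\equiv0$. The identity then says
$1/p=p/(p^2-p+1)$, which is false for $p>1$. \eop

\section{The free boundary of the original problem \eqref{value}}

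Let $b$ and $n$ be given by \eqref{par}. By Theorem \ref{an} and \eqref{low}, $s$
increases strictly from $0$ to $\infty$. Define $T^*$ and $G$ by
\begin{equation}\label{G}
s(\omega T^*)=z_*=\log\frac r\Lambda,\qquad
G(\rho)=\frac{rK}{\Lambda}\,e^{-s(\omega\rho^2)}-K\quad(\rho\ge0).
\end{equation}
Neither depends on $T$. We can now state the main result.

\begin{thm}\label{main}\sl
Assume \eqref{ass}. The exercise region of \eqref{value} is $\{0\le x\le g(t)\}$, where
\[
g(t)=\max\big\{G(\sqrt{T-t}),\,0\big\}.
\]
\begin{itemize}
\item[(1)] {\bf Convexity.} If $\beta\ge r-a^2/2$, and in particular if $\beta=r$, then
$g$ is convex on $[0,T]$, and $g''(t)>0$ for $0<T-t<T^*$.
\item[(2)] {\bf Analyticity.} $G$ is real analytic on $[0,\infty)$. Near maturity, $g$ is
the sum of a convergent series
\[
g(t)=\frac{rK}{\Lambda}-K-\frac{rK}{\Lambda}\,\frac{\alpha a}{\sqrt2\,(1-\gamma)}\sqrt{T-t}
+\sum_{j\ge2}g_j(T-t)^{j/2}.
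\]
\item[(3)] {\bf Critical horizon.} We have
\[
0<T^*<\frac{1-\gamma}{\gamma\Lambda}\log\frac1{1-\gamma}.
\]
For $0<T-t<T^*$ we have $g(t)>0$ and $g'(t)>0$. For $T-t\ge T^*$ we have $g(t)=0$. If
$T>T^*$, then $g$ is not differentiable at $T-T^*$. Thus $g\in C^\infty[0,T)$ if and only
if $T\le T^*$.
\item[(4)] {\bf Failure of log-convexity.} Let $\beta=r=\frac12a^2(1-\gamma)^{-3/2}$ with
$\gamma$ sufficiently close to $1$. Then \eqref{ass} holds, and for $T\ge T^*$ the
function $\log(g+K)$ is not convex on $[T-T^*,T]$.
\end{itemize}
\end{thm}

\pf We first identify the exercise region by the duality argument of Karatzas-Wang
(2000). The case $t=T$ is trivial for the value, and we define the boundary there by
continuity. Let $0<T-t\le T^*$, so that $s(\tau)\le z_*$. In the variables \eqref{var} put
\[
v(y,t)=\widetilde U(y)+\frac{rK}{\omega}\,y\,w(z,\tau).
\]
The function $v$ is $C^1$ with locally bounded $v_{yy}$, and $v(\cdot,T)=\widetilde U$. By
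\eqref{low}, $\widetilde U\le v\le C(1+y^{-q})$. By \eqref{gen} and \eqref{w},
$v_t+\mathcal Av\le0$ almost everywhere, with equality where $v>\widetilde U$. For
$t'\ge t$ let
\[
H_{t'}=\exp\Big(-\big(r+\tfrac{a^2}2\big)(t'-t)-(\sigma^{-1}\mu)'(W_{t'}-W_t)\Big),\qquad
Y_{t'}=ye^{\beta(t'-t)}H_{t'} .
\]
It\^o's formula for functions with locally bounded weak derivatives, together with the
growth bound, gives
\[
v(y,t)=\sup_\nu\E\big[e^{-\beta(\nu-t)}\widetilde U(Y_\nu)\big].
\]
The supremum is attained at the first time $\nu_y$ at which $v=\widetilde U$ along the
path of $Y$. In particular $v(\cdot,t)$ is convex. For admissible $\pi$, the process $HX$
is a nonnegative local martingale. So $\E[H_\nu X_\nu]\le x$, and
\begin{equation}\label{weak}
V(x,t)\le v(y,t)+xy\qquad\mbox{for all }y>0 .
\end{equation}

Let $\bar y$ be the value of $y$ with $z=s(\tau)$. Then
$\bar y=(g(t)+K)^{\gamma-1}$ and $-v_y(\bar y,t)=g(t)$. If $x\le g(t)$, take
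$y=(x+K)^{\gamma-1}\ge\bar y$ in \eqref{weak}. This gives
$V(x,t)\le\widetilde U(y)+xy=U(x+K)$, so immediate stopping is optimal.

Let $x>g(t)$. Since $v(0+,t)=\infty$, there is $y<\bar y$ with $-v_y(y,t)=x$. The function
\[
y'\mapsto\E\big[e^{-\beta(\nu_y-t)}\widetilde U(y'Y_{\nu_y}/y)\big]
\]
lies below $v(\cdot,t)$ and touches it at $y$. Equating derivatives shows that the
nonnegative claim $-\widetilde U'(Y_{\nu_y})$, paid at $\nu_y$, has price $x$. The market
is complete, so an admissible portfolio replicates this claim. Using it and stopping at
$\nu_y$ yields
\[
v(y,t)+xy>\widetilde U(y)+xy\ge U(x+K).
\]
So $(x,t)$ is not in the exercise region.

The value $V$ depends on time only through $T-t$, and it is nondecreasing in $T-t$. Hence
$V(x,t)>U(x+K)$ for all $x>0$ when $T-t\ge T^*$. Also $V(0,t)=U(K)$, because zero wealth
remains zero and $\beta>0$. This identifies the exercise region for all $t<T$.

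Theorem \ref{an} and \eqref{G} give (2). They also give
$\frac{d}{dt}G(\sqrt{T-t})>0$ for $t<T$. At $T-T^*$, the left derivative of $g$ is $0$
and the right derivative is $K\omega s'(\omega T^*)>0$. By \eqref{par} and \eqref{low},
\[
\frac{\ep}{qn}=\frac\Lambda r=e^{-s(\omega T^*)}<\frac{\ep}{n\,(e^{q\Lambda T^*}-1)} .
\]
Thus $e^{q\Lambda T^*}<1+q=1/(1-\gamma)$, which proves (3).

If $\beta\ge r-a^2/2$, then $b\ge0$. By Theorem \ref{cvx}, $t\mapsto G(\sqrt{T-t})$ has
positive second derivative for $t<T$. Its positive part is therefore convex. This
proves (1).

For the parameters in (4) we have $b=1-\gamma$, $n=\sqrt{1-\gamma}$ and $\ep=\gamma-n$. As
$\gamma\uparrow1$, both $b$ and $n$ tend to zero, while $r/\Lambda=qn/\ep\to+\infty$. So
\eqref{ass} holds for $\gamma$ near $1$, and $z_*\to\infty$. On $[T-T^*,T]$ we have
$\log(g+K)=\log(rK/\Lambda)-s(\omega(T-t))$. Theorem \ref{not} now gives (4). \eop

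\noindent{\bf Remark:} The description of the exercise region in Theorem \ref{main} refers
to $t<T$; at $t=T$ every wealth level is stopped, and $g(T)=g(T-)$. Jian-Li-Yi (2014)
derive their dual problem by taking $V=U(x+K)$ in a neighbourhood of $x=0$. By part (3),
this is valid exactly when $T-t<T^*$.

\medskip
\noindent{\bf Financial meanings:} With at least $T^*$ left before the deadline, a manager
with positive wealth does not stop, however small that wealth is. The horizon $T^*$ does
not depend on $K$. Once less than $T^*$ is left, a stop-loss level appears and starts to
rise at a positive speed. If $\beta\ge r-a^2/2$, this speed increases all the way to the
deadline.

\section{Concluding remark}

For the whole nontrivial parameter range of Jian-Li-Yi (2014), the stopping boundary is
convex. It vanishes beyond a finite critical horizon and is analytic in $\sqrt{T-t}$
within that horizon. The last two properties hold for every discount rate satisfying
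\eqref{ass}. Our proof of convexity uses $\beta\ge r-a^2/2$ and the power form of the
utility. We do not know whether convexity persists for smaller discount rates, and we have
not determined the parameters for which $\log(g+K)$ is convex.

\begin{thebibliography}{99}\small

\bibitem{A88} S. Angenent (1988). The zero set of a solution of a parabolic equation.
{\it J. Reine Angew. Math.} 390, 79--96.

\bibitem{A90} S. Angenent (1990). Nonlinear analytic semiflows.
{\it Proc. Roy. Soc. Edinburgh Sect. A} 115, 91--107.

\bibitem{CCJZ} X. Chen, J. Chadam, L. Jiang and W. Zheng (2008). Convexity of the exercise
boundary of the American put option on a zero dividend asset. {\it Math. Finance} 18,
185--197.

\bibitem{CCC} X. Chen, H. Cheng and J. Chadam (2013). Nonconvexity of the optimal exercise
boundary for an American put option on a dividend-paying asset. {\it Math. Finance} 23,
169--185.

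\bibitem{DA} T. De Angelis (2020). Stopping spikes, continuation bays and other features of
optimal stopping with finite-time horizon. arXiv:2009.01276.

\bibitem{DL} T. De Angelis and D. Lamberton (2024). A probabilistic approach to continuous
differentiability of optimal stopping boundaries. arXiv:2405.16636.

\bibitem{E} E. Ekstr\"om (2004). Convexity of the optimal stopping boundary for the American
put option. {\it J. Math. Anal. Appl.} 299, 147--156.

\bibitem{F64} A. Friedman (1964). {\it Partial Differential Equations of Parabolic Type}.
Prentice-Hall.

\bibitem{F76} A. Friedman (1976). Analyticity of the free boundary for the Stefan problem.
{\it Arch. Rational Mech. Anal.} 61, 97--125.

\bibitem{FJ} A. Friedman and R. Jensen (1977). Convexity of the free boundary in the Stefan
problem and in the dam problem. {\it Arch. Rational Mech. Anal.} 67, 1--24.

\bibitem{G} V. A. Galaktionov (2004). {\it Geometric Sturmian Theory of Nonlinear Parabolic
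Equations and Applications}. Chapman \& Hall/CRC.

\bibitem{GLXY} C. Guan, X. Li, Z. Q. Xu and F. Yi (2017). A stochastic control problem and
related free boundaries in finance. {\it Math. Control Relat. Fields} 7, 563--584.
See also arXiv:1507.00934.

\bibitem{JLY} X. Jian, X. Li and F. Yi (2014). Optimal investment with stopping in finite
horizon. {\it J. Inequal. Appl.} 2014:432. arXiv:1406.6940.

\bibitem{KW} I. Karatzas and H. Wang (2000). Utility maximization with discretionary
stopping. {\it SIAM J. Control Optim.} 39, 306--329.

\bibitem{K} S. Karlin (1968). {\it Total Positivity}, Vol. I. Stanford University Press.

\bibitem{LV} D. Lamberton and S. Villeneuve (2003). Critical price near maturity for an
American option on a dividend-paying stock. {\it Ann. Appl. Probab.} 13, 800--815.

\bibitem{L} H.-K. Liu (2017). Convexity of the exercise boundary of the American put option.
arXiv:1304.5337.

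\bibitem{MXZ} J. Ma, J. Xing and H. Zheng (2019). Global closed-form approximation of free
boundary for optimal investment stopping problems. {\it SIAM J. Control Optim.} 57,
2092--2121. arXiv:1810.09397.

\bibitem{P} A. Pr\'ekopa (1973). On logarithmic concave measures and functions.
{\it Acta Sci. Math. (Szeged)} 34, 335--343.

\bibitem{PSS} J. Pr\"uss, J. Saal and G. Simonett (2007). Existence of analytic solutions for
the classical Stefan problem. {\it Math. Ann.} 338, 703--755.

\bibitem{T} L. N. Tao (1980). The analyticity of solutions of the Stefan problem.
{\it Arch. Rational Mech. Anal.} 72, 285--301.

\bibitem{WHD} P. Wilmott, S. Howison and J. Dewynne (1995). {\it The Mathematics of Financial
Derivatives}. Cambridge University Press.

\end{thebibliography}

\end{document}
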